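# MODE INSERTION WITH THIRD-ORDER STATIONARY LIMIT POINTS FOR SMOOTH SWITCHED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns optimal scheduling of finitely many autonomous modes of at most linear growth, with no constraints on the state or on the order of the modes. Axelsson, Wardi and Egerstedt proved that their mode-insertion algorithm drives a first-order optimality function to zero. We retain this conclusion with a modified algorithm that still inserts at most one mode per iteration. For $C^4$ data, we show that every relaxed accumulation point $u^*$ also satisfies $J(v)\ge J(u^*)-C\,d(u^*,v)^4$ for all relaxed controls $v$ and their time changes, where $J$ is the cost and $d$ is the Hellinger distance. This inequality contains optimality conditions of orders one, two and three. An approximate version is reached with polynomially many exact simulations and matrix computations. For any exponent above 4, with $C$ polynomial in the state dimension, every deterministic simulation-based method needs exponentially many simulations in the worst case.

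**Keywords:** Switched systems, optimal control, mode insertion, higher-order optimality conditions, complexity.

## 1. INTRODUCTION

A switched system with a finite set $A$ of autonomous modes has the form

$$\dot x=f_{a_i}(x),\qquad t\in[\tau_{i-1},\tau_i),\quad i=1,\dots,N, \tag{1}$$

where $x\in\mathbb R^n$, $a_i\in A$, and $0=\tau_0<\dots<\tau_N=T$. The scheduling problem is to minimize $J=\int_0^TL(x)\,dt$ over the modes, the switching times, and the number $N$. Such problems occur in robotics, manufacturing and power electronics.

Ref. (Axelsson *et al.*, 2005) alternates between optimizing the switching times and inserting one mode. Its main result is that $\Theta$, the least derivative of the cost with respect to the length of an insertion, tends to zero; see also (Axelsson *et al.*, 2008). Later work added constraints (Gonzalez *et al.*, 2010), removed the inner timing problem (Wardi and Egerstedt, 2012; Caldwell and Murphey, 2016), and developed implementable relaxation methods (Vasudevan *et al.*, 2013). The convergence theorems in these papers concern first-order conditions. Second derivatives have been used for a fixed modal sequence (Stellato *et al.*, 2017). We know of no scheduling algorithm with a third-order guarantee.

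The condition $\Theta=0$ admits saddle points, and Section 3 shows that the original algorithm can stop at one even if its timing problem is solved globally. For $C^4$ data with modes of at most linear growth, the algorithm proposed here ensures that every accumulation point $u^*$ satisfies

$$J(v)\ \ge\ J(u^*)-C\,d(u^*,v)^4\qquad\text{for all }v\in\mathcal V. \tag{2}$$

The set $\mathcal V$ consists of the relaxed controls and their time changes, and $d$ is the Hellinger distance. The minimum principle alone yields only the exponent 2. No structure is assumed of $u^*$, which may have sliding arcs or infinitely many switches.

In a fixed Euclidean space, an inequality like (2) defines a third-order local minimum. The closest earlier result is that of (Anandkumar and Ge, 2016), which computes such points and shows that fourth order is NP-hard; see also (Zhu *et al.*, 2020). Their method finds a direction of cubic descent with a loss of order $N^{3/2}$ in dimension $N$, while maximizing a general cubic form on the sphere exactly is NP-hard (Hillar and Lim, 2013).

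This is the main obstacle here, since $N$ may tend to infinity and a constant that grows with $N$ gives nothing in the limit. We overcome it by using the fact that past and future interact only through the state and costate. As a result, it suffices to test first- and second-order descent at $O(nN)$ nearby schedules per length scale, and the loss is independent of $N$.

Section 2 presents the algorithm and the main result. Section 3 gives two examples and a lower bound, and Section 4 contains concluding remarks. The convergence analysis is in the Appendix.

## 2. PROBLEM FORMULATION AND AN ALGORITHM

Fix $x(0)=x_0$, and rescale time so that $T=1$. The following assumption is in force throughout, with $k=2$ or $k=4$.

**Assumption 2.1.** (i). The functions $L$ and $f_a$, $a\in A$, are of class $C^k$. (ii). There is $K>0$ such that $|f_a(x)|\le K(1+|x|)$ for all $x\in\mathbb R^n$ and $a\in A$.

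For $k=2$ this is the assumption of (Axelsson *et al.*, 2005), with the growth bound read globally, as is needed to keep trajectories bounded.

For $v\in L^1([0,1];\mathbb R^A)$, let $\|v\|_1=\int\sum_a|v_a|$, and define the state and cost by

$$\dot x=\sum_av_af_a(x),\qquad J(v)=\int_0^1\sum_av_aL(x)\,dt. \tag{3}$$

Let $\mathcal V=\{v\ge0:\|v\|_1=1\}$. The *relaxed controls* form the subset $\mathcal U$ on which $\sum_av_a\equiv1$. It is weak-* sequentially compact in $L^\infty$, and accumulation points are understood in that topology. A general $v\in\mathcal V$ is a relaxed control run on a clock of speed $\sum_av_a$, a device due to (Dubovitskii and Milyutin, 1965). The Hellinger distance on $\mathcal V$ is given by

$$d(u,v)^2=\int\sum_a(\sqrt{u_a}-\sqrt{v_a})^2=2-2\int\sum_a\sqrt{u_av_a},$$

and it satisfies $d(u,v)^2\le\|u-v\|_1\le2d(u,v)$.

Define the costate and the modal Hamiltonians by

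$$\dot p=-\sum_av_a\big(Df_a(x)^Tp+\nabla L(x)\big),\quad p(1)=0,\qquad h_a(v,t)=L(x(t))+p(t)^Tf_a(x(t)). \tag{4}$$

The usual adjoint computation gives

$$J'(v)\nu=\int_0^1\sum_ah_a(v,t)\nu_a(t)\,dt. \tag{5}$$

For $v\in\mathcal V$, set

$$H(v)=J'(v)v,\qquad \Gamma(v)=H(v)-\min_{a,t}h_a(v,t)\ge0. \tag{6}$$

The equality $\Gamma(v)=0$ is the minimum principle, including constancy of the Hamiltonian.

A *schedule* is a control $u\in\mathcal U$ that uses a single mode $a_i$ on each of finitely many arcs $I_i=[\tau_{i-1},\tau_i]$, of lengths $\ell_i>0$. Suppose that $v\in\mathcal V$ uses at most one mode on each interval of a finite partition. Then it *represents* the schedule whose durations are the integrals of $v$ over those intervals, with zero durations omitted. By a change of the time variable, the two have the same $J$, $H$ and $\Gamma$.

For a schedule, $h_{a_i}(u,\cdot)$ has a constant value $H_i$ on $I_i$, and $H(u)=\sum_i\ell_iH_i$. Put $g(u)=\max_iH_i-H(u)$. Since $dJ/d\tau_i=H_i-H_{i+1}$, the switching times are stationary exactly when $g(u)=0$. The optimality function of (Axelsson *et al.*, 2005) is

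$$\Theta(u)=\min_{i,\ a,\ t\in I_i}\big(h_a(u,t)-H_i\big),\qquad\text{so that}\qquad 0\le-\Theta(u)\le\Gamma(u)+g(u). \tag{7}$$

We vary the durations through their square roots, as in the Hadamard parametrization of the simplex (Li *et al.*, 2021). Let $y=(\sqrt{\ell_1},\dots,\sqrt{\ell_N})$ and $X=y^\perp\subset\mathbb R^N$, with the Euclidean norm $|\cdot|$. For $\xi\in X$, define $u[\xi]\in\mathcal V$ by

$$u[\xi]=\frac{(y_i+\xi_i)^2}{(1+|\xi|^2)\,\ell_i}\;u\quad\text{on }I_i. \tag{8}$$

Set $F(\xi)=J(u[\xi])$ and $\gamma_{a,t}(\xi)=H(u[\xi])-h_a(u[\xi],t)$. Thus $\Gamma(u[\xi])=\max_{a,t}\gamma_{a,t}(\xi)$.

**Lemma 2.1.** The functional $J$ is $C^k$ on $L^1$ and is continuous along weak-* convergent sequences in $L^\infty$. There is $B\ge1$ that bounds

1. the norms of $J,J',\dots,J^{(k)}$ on $\mathcal V$;
2. for every schedule and all $|\xi|\le1$, the norms of the derivatives of $F$ up to order $k$, and of each $\gamma_{a,t}$ up to order $k-1$.

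One may take for $B$ an absolute multiple of $\max\{1,\max_{j\le k}\sup_{\mathcal V}\|J^{(j)}\|\}$. On $|\xi|\le1$, the Hessians $F''$ of all schedules share a continuous nondecreasing modulus of continuity $\omega$.

*Proof.* By Gronwall's inequality, trajectories stay in a compact set when $\|v\|_1$ is bounded. The integral form of the state equation is a $C^k$ equation in $(x,v)\in C([0,1])\times L^1$. Its derivative in $x$ is the identity minus a Volterra operator, and has a uniformly bounded inverse. The implicit function theorem and repeated differentiation show that $x$ and $J$ are $C^k$ in $v$, with derivatives bounded and uniformly continuous on bounded sets. Likewise, $p$ is $C^{k-1}$ in $v$.

Along a weak-* convergent sequence the trajectories are equi-Lipschitz, and every uniform limit solves the limiting equation. This gives the asserted continuity.

The componentwise product from $\ell^2\times\ell^2$ to $\ell^1$ has norm one. Hence the derivatives of $\xi\mapsto u[\xi]\in L^1$ up to order 4 are bounded by absolute constants on $|\xi|\le1$. By (5), $J'(v)$ is the continuous function $h(v,\cdot)$ with the supremum norm. The remaining claims follow from the chain rule. □

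In particular, if $v$, $\mu$ and $v+s(\mu-v)$ belong to $\mathcal V$, then

$$\big|J(v+s(\mu-v))-J(v)-s\big(J'(v)\mu-H(v)\big)\big|\le2Bs^2. \tag{9}$$

*Insertion.* Given a schedule $u$ and $\lambda\in(0,1)$, choose $(a,t)$ minimizing $h_a(u,t)$. Cut the schedule at $t$, multiply all durations by $1-\lambda$, and insert mode $a$ at the cut for the duration $\lambda$. Call the result $\operatorname{Ins}(u,\lambda)$. Then

$$J(\operatorname{Ins}(u,\lambda))\le J(u)-\lambda\Gamma(u)+2B\lambda^2. \tag{10}$$

To see this, represent $u$ by a control $v$ whose clock pauses for an interval when it reaches $t$. Let $\mu\in\mathcal V$ use only mode $a$, and only during that pause. Then $v+\lambda(\mu-v)$ represents $\operatorname{Ins}(u,\lambda)$, and (9) applies.

*Probes.* Fix a schedule $u$. For $j=1,\dots,N$, let $S_j:X\to\mathbb R^{2n+2}$ be the derivative at $\xi=0$ of $(x(\tau_j),p(\tau_j),H,J)$, evaluated for the control $u[\xi]$. Define

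$$\begin{aligned}E_j^-&=\{\xi\in X:\ S_j\xi=0,\ \xi_i=0\text{ for }i\ge j\},\\ E_j^+&=\{\xi\in X:\ S_j\xi=0,\ \xi_i=0\text{ for }i\le j\}.\end{aligned} \tag{11}$$

Let $Q=F''(0)$ and $\kappa=\max\{0,-\lambda_{\min}(Q)\}$. For $0<r\le1/2$, equip $X$ with the inner product

$$\langle\xi,\zeta\rangle_r=Q[\xi,\zeta]+(\kappa+r^2)\,\xi\cdot\zeta, \tag{12}$$

whose norm satisfies $|\xi|_r\ge r|\xi|$. Let $W_j$ be the orthogonal complement of $E_j^-\oplus E_j^+$ in this inner product. Counting the equations in (11) gives

$$\dim W_j\le\rho:=4n+6.$$

Choose a $\langle\cdot,\cdot\rangle_r$-orthonormal basis of each $W_j$. The *$r$-probes* are $0$ and the vectors $\pm r^2e$, where $e$ runs through these bases.

For each probe $\xi$, let $\eta$ be a Euclidean unit eigenvector of $F''(\xi)$ for its least eigenvalue. The *$r$-candidates* of $u$ are the schedules

$$u[\xi],\qquad u[\xi+r\eta],\qquad u[\xi-r\eta],\qquad \operatorname{Ins}(u[\xi],r^2),$$

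where a control is identified with the schedule it represents. They include $u$ itself. If $N=1$, then $X=\{0\}$, and we take $\kappa=0$ and $\eta=0$.

**Algorithm 2.1.**
*Given:* A schedule $\tilde u_1$ with $N_1$ arcs. Set $m=1$.
*Step 1.* By changing only the durations of $\tilde u_m$, find a schedule $u_m$ with $J(u_m)\le J(\tilde u_m)$ and $g(u_m)\le1/m$.
*Step 2.* Form the $r$-candidates of $u_m$ for all $r\in\{1/2,1/4,\dots\}$ with $r\ge1/(2m)$.
*Step 3.* Let $\tilde u_{m+1}$ be a candidate of least cost. Increase $m$ by one and return to Step 1.

The algorithm uses only first and second derivatives of the data, and it does not need to know $B$. An exact timing optimization, as in (Axelsson *et al.*, 2005), is admissible in Step 1. So is the following finite procedure, an instance of the away steps of conditional-gradient methods (see (Lacoste-Julien and Jaggi, 2015)).

*Procedure for Step 1.* While $g(u)>1/m$, choose $i$ maximizing $H_i$, and put $\mu=\ell_i^{-1}\mathbf 1_{I_i}u$. Starting from $s=\ell_i/(1-\ell_i)$, halve $s$ until $J(u+s(u-\mu))\le J(u)-sg(u)/2$. Replace $u$ by the schedule represented by $u+s(u-\mu)$.

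By a *simulation* we mean the exact solution of (3), (4) and their variational equations along one control in $\mathcal V$, together with the minimization in (6). The main result is as follows.

**Proposition 2.1.** Let Assumption 2.1 hold, let $\{u_m\}$ be computed by Algorithm 2.1, and put $\epsilon_m=J(u_m)-J(u_{m+1})+m^{-2}$. Then $\epsilon_m>0$, $\sum_m\epsilon_m\le4B$, and the following statements hold.

(a) If $k=2$, then $|\Theta(u_m)|\le13B\sqrt{\epsilon_m}\to0$. Every accumulation point $u^*$ satisfies $J(v)\ge J(u^*)-o(d(u^*,v)^2)$ as $d(u^*,v)\to0$ in $\mathcal V$.

(b) If $k=4$, then with $C=c\,nB^4$, where $c$ is an absolute constant,

$$J(v)\ge J(u_m)-C\big(\epsilon_m+d(u_m,v)^4\big)\qquad\text{for all }m\text{ and all }v\in\mathcal V, \tag{13}$$

and every accumulation point satisfies (2).

(c) For every $\epsilon>0$, some $m\le\lceil4B/\epsilon\rceil$ has $\epsilon_m\le\epsilon$. With the above procedure in Step 1, the first $M$ iterations use

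$$O\big((nM(N_1+M)+B^2M^2)\log(2BM)\big)$$

simulations and matrix computations. The latter are null-space, orthonormalization and symmetric eigenvalue problems of size $O(n+N_1+M)$.

*Proof.* See the Appendix. □

Part (b) is the principal contribution. The next statement expresses some of its consequences in terms of variations.

**Corollary 2.1.** Let $k=4$, and let $u^*$ be an accumulation point of $\{u_m\}$. Then $\Gamma(u^*)=0$. Further, let $\nu_a=w_au_a^*$, with $w$ bounded and $\int\sum_a\nu_a=0$. Then $J''(u^*)[\nu,\nu]\ge0$, and if equality holds, then

$$J'''(u^*)[\nu,\nu,\nu]=0\qquad\text{and}\qquad\Gamma(u^*+s\nu)=O(s^2).$$

*Proof.* For $\mu\in\mathcal V$ and $s\in[0,1]$ we have $d(u^*,u^*+s(\mu-u^*))^2\le2s$. Hence (2) and (9) give $J'(u^*)\mu\ge H(u^*)$, and so $\Gamma(u^*)=0$.

For small $s$ of either sign, $v_s=u^*+s\nu$ lies in $\mathcal V$ at distance $O(|s|)$ from $u^*$. Thus $J(v_s)\ge J(u^*)-O(s^4)$, which gives the claims about $J''$ and $J'''$. In the case of equality, $J(v_s)=J(u^*)+O(s^4)$. Applying (2) and (9) to $v_s+s^2(\mu-v_s)$ then gives $J'(v_s)\mu-H(v_s)\ge-O(s^2)$, uniformly in $\mu\in\mathcal V$. □

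If $u^*$ is a schedule, these variations include all changes of its switching times. On sliding arcs they include changes in the proportions of the modes, from which conditions such as that of (Goh, 1966) are derived.

## 3. EXAMPLES AND A LOWER BOUND

Let $e_a$ denote the standard basis vectors. In both examples $f_a=e_a$, and the initial schedule uses mode 1 until time $\tau$ and mode 2 afterwards.

*Example 3.1.* Take $n=2$, $x_0=(-\frac12,0)$ and $L=x_1^3x_2^2$. The cost is $\frac13(\tau-\frac12)^3(1-\tau)^3$. Gradient descent with a small fixed step converges to $\tau=\frac12$ from every $\tau\in(\frac12,\frac34)$. There $\nabla L$ vanishes along the trajectory, so $p\equiv0$ and $\Theta=0$, and the algorithm of (Axelsson *et al.*, 2005) stops. The second derivative in $\tau$ vanishes but the third does not, so (2) fails. With $L=-x_1^2x_2^2$ instead, the same schedule satisfies the minimum principle but admits no exponent above 2.

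*Example 3.2.* Take $n=3$, three modes, $x_0=(-\frac12,0,0)$ and $L=x_1x_2x_3$. Every $\tau$ has cost zero, so $\tau=\frac12$ solves the timing problem globally. Again $p\equiv0$ and $\Theta=0$, and that algorithm stops. For $0<s\le\frac12$, let

$$v=(1-2s,\,0,\,2s^2)\ \text{ on }[0,\tfrac12),\qquad v=(0,\,1+2s-2s^2,\,0)\ \text{ on }[\tfrac12,1].$$

Then $d(u,v)\le2s$ and $J(v)=-\frac12s^3(\frac12+s-s^2)^2\le-s^3/8$, so (2) fails. Thus a better timing solver cannot by itself yield (2). This is why Step 2 tries insertions at the probes.

We next show that the exponent 4 cannot be raised at polynomial cost. Here a method may know the dynamics and perform unlimited computation. It learns $L$ only through simulations, each of which may reveal $L$ and all its derivatives along the trajectory of one control in $\mathcal V$. The proof uses the resisting-oracle idea of (Nemirovsky and Yudin, 1983).

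**Proposition 3.1.** Let $q>4$, $n\ge2$ and $C\ge1$, and put

$$\delta=\min\Big\{\frac1{40n},\ \big(8C(400n)^{q/2}\big)^{-1/(q-4)}\Big\},\qquad\epsilon=\frac{\delta^5}{1500}.$$

There is a family of $C^\infty$ problems with $n$ states, $n$ modes, common dynamics, and $B$ (for $k=4$) at most an absolute constant, with the following property. Suppose that a deterministic method returns, for each member, a schedule $u$ such that

$$\Theta(u)\ge-\epsilon,\qquad J(v)\ge J(u)-\epsilon-C\,d(u,v)^q\quad\text{for all }v\in\mathcal V. \tag{14}$$

Then it makes at least $\delta2^{n-2}-1$ simulations on some member.

For fixed $q$ and $C$ polynomial in $n$, both $1/\delta$ and $1/\epsilon$ are polynomial in $n$. In contrast, for $q=4$ and $C=cnB^4$, Algorithm 2.1 achieves (14) on this family with a number of simulations polynomial in $n$ and $1/\epsilon$.

*Proof.* Let $P$ be the orthogonal projection onto $Z=\{z:\sum_az_a=0\}$, and take $f_a=Pe_a$ and $x_0=0$. All trajectories have length at most 1. Fix a smooth function $\chi\ge0$ equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. The family consists of the costs

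$$\bar L(x)=\frac{\delta^2|x|^2}{500},\qquad L_z(x)=\bar L(x)-\delta^4\chi\Big(\frac{|x-z|^2}{\delta^2}\Big),\qquad z\in Z,\ |z|\le10\delta.$$

Their derivatives up to order 4 are bounded by absolute constants on the unit ball. Since $x$ is linear in $v$, with $\|x\|_\infty\le\|v\|_1$, the same is true of $B$.

Run the method on $\bar L$, and suppose that it returns $u$ after fewer than $\delta2^{n-2}-1$ simulations. By comparing volumes, a maximal $5\delta$-separated set of admissible points $z$ has at least $2^{n-1}$ elements. The closed balls of radius $2\delta$ about them are at least $\delta$ apart, so a trajectory meets at most $2/\delta$ of them. Hence some ball, with center $z$, is missed by all simulated trajectories and by the trajectory $x_u$ of $u$. The method therefore returns $u$ on $L_z$ too, and the cost of $u$ for $L_z$ is nonnegative.

For $\bar L$, the functional $J$ is convex on $\mathcal U$ and vanishes at the uniform control. Thus $\Theta(u)\ge-\epsilon$ gives $J(u)\le\epsilon$, that is, $\int|x_u|^2\le\delta^3/3$. As $x_u$ is 1-Lipschitz and starts at 0, it follows that $|x_u(t)|\le\delta$ for all $t$. In particular,

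$$b_a:=\int_0^{1/2}u_a\,dt\ \ge\ \frac1{2n}-\delta\ \ge\ \frac1{4n}\ \ge\ |z_a|.$$

Define $v_a=(1+z_a/b_a)u_a$ on $[0,\frac12)$, and $v=u$ afterwards. Then $v\in\mathcal V$ and

$$d(u,v)^2\le\sum_az_a^2/b_a\le400n\delta^2.$$

Its trajectory satisfies $|x_v-x_u|\le|z|$ throughout, and $x_v=x_u+z$ on $[\frac12,1]$. Its cost for $L_z$ is therefore at most $\frac{121}{500}\delta^4-\frac12\delta^4<-\delta^4/4$. But $\epsilon+C\,d(u,v)^q<\delta^4/4$ by the choice of $\delta$. This contradicts (14). □

## 4. CONCLUSIONS

For unconstrained scheduling with $C^4$ data and modes of at most linear growth, one insertion per iteration suffices to make every accumulation point third-order stationary in the sense of (2). The constant is independent of the number of switches, and the exponent is optimal in the model of Proposition 3.1. Inequality (2) does not assert local optimality, since descent of order $d^4$ may remain. The work estimates count exact simulations and matrix computations, and do not address integration or rounding errors.

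## APPENDIX: CONVERGENCE ANALYSIS

The first lemma reduces an arbitrary competitor to a change of durations followed by one insertion.

**Lemma A.1.** Let $u$ be a schedule, let $v\in\mathcal V$, and suppose that $d:=d(u,v)\le1/2$. Then there is $\zeta\in X$ with $|\zeta|\le2d$ and

$$J(v)\ge F(\zeta)-d^2\,\Gamma(u[\zeta])-2Bd^4.$$

*Proof.* Put $\lambda=\int\sum_a(1-u_a)v_a\le d^2$ and $\bar v_a=u_av_a/(1-\lambda)$. Then $\bar v\in\mathcal V$, and $v=\bar v+\lambda(\mu-\bar v)$ for some $\mu\in\mathcal V$. By (9),

$$J(v)\ge J(\bar v)-\lambda\Gamma(\bar v)-2B\lambda^2.$$

Let $y_i'=(\int_{I_i}\bar v_{a_i})^{1/2}$, so that $|y'|=1$. The Cauchy–Schwarz inequality on each arc gives

$$y\cdot y'\ge\int\sum_a\sqrt{u_av_a}=1-d^2/2.$$

Set $\zeta=y'/(y\cdot y')-y\in X$. Then $1+|\zeta|^2=(y\cdot y')^{-2}\le(1-d^2)^{-1}$, so $|\zeta|\le2d$. By (8), $u[\zeta]$ and $\bar v$ represent the same schedule, which proves the claim. □

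In Lemmas A.2–A.5 we take $k=4$ and fix a schedule $u$. We write $R=F'''(0)$ and $R[\zeta^3]=R[\zeta,\zeta,\zeta]$.

**Lemma A.2.** For each $j$:

1. $Q[\zeta,\xi]=0$ if $\xi\in E_j^+$, $\zeta\in X$, and $\zeta_i=0$ for $i>j$.
2. $R[(\zeta+\xi)^3]=R[\zeta^3]+R[\xi^3]$ if $\zeta\in E_j^-$ and $\xi\in E_j^+$.
3. $F'(0)$, and $\gamma_{a,t}'(0)$ for all $a\in A$ and $t\in I_j$, vanish on $E_j^-\oplus E_j^+$.

*Proof.* Let $\hat u[\xi]=(1+|\xi|^2)u[\xi]$ and $\Psi(\xi)=J(\hat u[\xi])$. On $I_i$, the control $\hat u[\xi]$ depends only on $\xi_i$. The maps $\hat u[\cdot]$ and $u[\cdot]$ have the same derivative at 0. Taylor's formula gives

$$F(\xi)=\Psi(\xi)-|\xi|^2\big(H(u)+b(\xi)\big)+O(|\xi|^4), \tag{15}$$

where $b$ is the derivative of $H(u[\cdot])$ at 0. By (11), $b$ vanishes on $E_j^\pm$.

Take $\zeta$ and $\xi$ as in part 1, and let $z=x(\tau_j)$ be the state under $u$. Splitting the cost at $\tau_j$ gives

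$$\Psi(s\zeta+\sigma\xi)=U(s)+V(z+\Delta(s),\sigma).$$

Here $U(s)$ is the cost accrued by time $\tau_j$, and $z+\Delta(s)$ is the state at that time. The $C^4$ function $V(x,\sigma)$ is the remaining cost from state $x$ under $\hat u[\sigma\xi]$.

The gradient $\partial_xV(z,\sigma)$ is the costate of $\hat u[\sigma\xi]$ at $\tau_j$. Since $S_j\xi=0$, we have $\partial_\sigma\partial_xV(z,0)=0$. Integrating this mixed derivative yields

$$\Psi(s\zeta+\sigma\xi)-\Psi(s\zeta)-\Psi(\sigma\xi)+\Psi(0)=O\big(|\Delta(s)|\,|\sigma|\,(|\Delta(s)|+|\sigma|)\big). \tag{16}$$

As $\zeta\cdot\xi=0$ and $b(\xi)=0$, the corresponding mixed difference of the subtracted term in (15) equals $s\sigma^2|\xi|^2b(\zeta)$.

In general $\Delta(s)=O(|s|)$. Hence the Taylor expansion of $F(s\zeta+\sigma\xi)$ has no term in $s\sigma$, which is part 1. If $\zeta\in E_j^-$, then $\Delta(s)=O(s^2)$ and $b(\zeta)=0$. There is then no mixed term of degree three either, which is part 2.

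For a direction in $E_j^\pm$, the first variation of the control vanishes on $I_j$. The first variation of $(x,p)$ solves a homogeneous linear equation on $I_j$ and vanishes at $\tau_j$, so it vanishes on all of $I_j$. The first variations of $H$ and $J$ vanish by (11). This proves part 3. □

The next lemma is what makes the estimates independent of $N$. It splits a vector at the median of its mass, an idea borrowed from (Christ and Kiselev, 2001).

**Lemma A.3.** Suppose that $|R[w,\zeta,\zeta]|\le\beta|w|_r|\zeta|_r^2$ for all $j$, all $w\in W_j$ and all $\zeta\in X$. Then $|R[\zeta^3]|\le11\beta|\zeta|_r^3$ for all $\zeta\in X$.

*Proof.* We may assume $X\ne\{0\}$. Orthogonality refers to (12). By Lemma A.2(1), $E_j^+$ is orthogonal to $E_j^-$, and also to $E_{j+1}^-$ when $j<N$.

Let $\xi$ attain $\theta=\max\{R[\zeta^3]:|\zeta|_r=1\}$. For each $j$, write $\xi=\xi_j^-+\xi_j^++w_j$ in the orthogonal decomposition $X=E_j^-\oplus E_j^+\oplus W_j$.

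Since $E_1^-=\{0\}$, there is a largest $j$ with $|\xi_j^-|_r^2\le\frac12$. For this $j$ we also have $|\xi_j^+|_r^2\le\frac12$. Indeed, if $j=N$ then $\xi_j^+=0$. Otherwise $|\xi_{j+1}^-|_r^2>\frac12$, and Bessel's inequality gives $|\xi_j^+|_r^2+|\xi_{j+1}^-|_r^2\le1$.

Put $\zeta=\xi_j^-+\xi_j^+$. By Lemma A.2(2),

$$R[\zeta^3]\le\theta\big(|\xi_j^-|_r^3+|\xi_j^+|_r^3\big)\le\theta/\sqrt2.$$

The symmetric bilinear form $R[w_j,\cdot,\cdot]$ has norm at most $\beta$, so

$$R[\xi^3]-R[\zeta^3]=R[w_j,\xi,\xi]+R[w_j,\xi,\zeta]+R[w_j,\zeta,\zeta]\le3\beta.$$

Thus $\theta\le\theta/\sqrt2+3\beta$, which gives $\theta\le11\beta$. □

Call $u$ *$r$-stable* if every $r$-candidate has cost at least $J(u)-r^4$. Put $\Lambda=121B\sqrt\rho$.

**Lemma A.4.** If $u$ is $r$-stable, then

$$\kappa\le3Br^2,\qquad|F'(0)\zeta|\le\Lambda r^2|\zeta|_r\quad\text{for all }\zeta\in X. \tag{17}$$

Moreover, whenever $|\zeta|_r\le r^2/\Lambda$,

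$$|R[\zeta^3]|\le|\zeta|_r^2,\qquad\Gamma(u[\zeta])\le8Br^2. \tag{18}$$

*Proof.* We cancel odd terms by stepping in both directions, as in (Carmon *et al.*, 2017). For $\xi\pm\zeta$ in the unit ball,

$$F(\xi+\zeta)+F(\xi-\zeta)-2F(\xi)\le F''(\xi)[\zeta,\zeta]+B|\zeta|^4/12. \tag{19}$$

Taking $\xi=0$ and $\zeta=r\eta$, stability gives $\kappa\le3Br^2$.

Let $\xi$ be any probe. Then $|\xi|\le r$, $Q[\xi,\xi]\le|\xi|_r^2\le r^4$, and $F(-\xi)\ge F(0)-r^4$. By (19) centered at 0, $F(\xi)\le F(0)+3Br^4$. Every $r$-candidate therefore costs at least $F(\xi)-4Br^4$. Applying (19) and (10) to the candidates built at $\xi$, we obtain

$$\lambda_{\min}(F''(\xi))\ge-9Br^2,\qquad\Gamma(u[\xi])\le6Br^2. \tag{20}$$

*The cubic term.* The form $F''(\pm\xi)$ differs from $Q\pm R[\xi,\cdot,\cdot]$ by at most $Br^2/2$ in Euclidean norm. Using (20) at both $\xi$ and $-\xi$ gives

$$|R[\xi,\zeta,\zeta]|\le Q[\zeta,\zeta]+10Br^2|\zeta|^2\le11B|\zeta|_r^2\qquad(\zeta\in X). \tag{21}$$

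Expanding $w\in W_j$ in the chosen basis shows that Lemma A.3 applies with $\beta=11B\sqrt\rho/r^2$. Hence $|R[\zeta^3]|\le\Lambda r^{-2}|\zeta|_r^3$, which gives the first bound in (18).

*The linear term.* Expand $F(\pm\xi)\ge F(0)-r^4$ at 0, and use (21) with $\zeta=\xi$. This gives

$$|F'(0)\xi|\le\big(1+\tfrac12+\tfrac{11}6B+\tfrac1{24}B\big)r^4\le4Br^4.$$

Hence $|F'(0)w|\le4B\sqrt\rho\,r^2|w|_r$ on $W_1$. By Lemma A.2(3), $F'(0)$ vanishes on the orthogonal complement of $W_1$. This completes (17).

*The insertion term.* Fix $a$, $j$ and $t\in I_j$, and put $\phi(\zeta)=\gamma_{a,t}(0)+\gamma_{a,t}'(0)\zeta$. By (20) and Taylor's formula, $\phi\le7Br^2$ at every probe, and hence on the convex hull of the probes. That hull contains every $w\in W_j$ with $|w|_r\le r^2/\sqrt\rho$.

By Lemma A.2(3), $\phi(\zeta)$ depends only on the projection of $\zeta$ onto $W_j$. So $|\zeta|_r\le r^2/\Lambda$ implies $\phi(\zeta)\le7Br^2$. It also implies $|\zeta|\le r$, and therefore $\gamma_{a,t}(\zeta)\le8Br^2$. Maximizing over $a$ and $t$ completes (18). □

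**Lemma A.5.** Let $r_0$ be an integer power of 2, and suppose that $u$ is $r$-stable for every power of 2 in $[r_0,1/2]$. Then, for an absolute constant $c_1$,

$$J(v)\ge J(u)-c_1nB^4\big(r_0^4+d(u,v)^4\big)\qquad\text{for all }v\in\mathcal V.$$

*Proof.* Write $d=d(u,v)$. If $r_0\ge1$ or $d>1/2$, the claim follows from $|J|\le B$. Otherwise take $\zeta$ from Lemma A.1 and put $s=|\zeta|_{r_0}$. Let $r$ be the least power of 2 such that

$$r\ge\max\{r_0,\ \sqrt{2\Lambda s},\ 2\Lambda|\zeta|\}.$$

Then

$$r^2\le4r_0^2+8\Lambda s+64\Lambda^2d^2. \tag{22}$$

We claim that

$$|R[\zeta^3]|\le s^2+r^2|\zeta|^2,\qquad\Gamma(u[\zeta])\le8Br^2. \tag{23}$$

If $r\le1/2$, then $|\zeta|_r^2\le s^2+r^2|\zeta|^2\le(r^2/\Lambda)^2$, and (18) applies. If $r\ge1$, then (23) follows from $B|\zeta|\le r^2$ and $\Gamma\le2B$.

At the radius $r_0$, (17) gives $|F'(0)\zeta|\le\Lambda r_0^2s$ and $Q[\zeta,\zeta]\ge s^2-4Br_0^2|\zeta|^2$. Now expand $F(\zeta)$ to third order in Lemma A.1, with remainder at most $B|\zeta|^4/24$. Using (23), $r_0\le r$, $|\zeta|\le2d$, and then (22), we find

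$$\begin{aligned}J(v)-J(u)&\ge\tfrac13s^2-\Lambda r_0^2s-17Br^2d^2-3Bd^4\\&\ge\tfrac13s^2-\Lambda(r_0^2+136Bd^2)s-68Br_0^2d^2-(1088\Lambda^2+3)Bd^4.\end{aligned}$$

The first two terms of the last line sum to at least $-\frac34\Lambda^2(r_0^2+136Bd^2)^2$. Since $\Lambda^2=121^2(4n+6)B^2$, the lemma follows. □

Weak-* convergence does not imply convergence in $d$. To pass to the limit, we let the competitor vary with the iterate.

**Lemma A.6.** Let $u_m\to u^*$ weak-* in $\mathcal U$, and let $v\in\mathcal V$. There are $v_m\in\mathcal V$ with $J(v_m)\to J(v)$ and $\limsup d(u_m,v_m)\le d(u^*,v)$.

*Proof.* Products are taken componentwise. First suppose that $v=wu^*+z$, where $w,z\ge0$ are bounded and $zu^*=0$. Put

$$v_m=\frac{wu_m+z}{\|wu_m+z\|_1}.$$

The denominator tends to 1, so $v_m$ is defined for large $m$ and $v_m\to v$ weak-*. Hence $J(v_m)\to J(v)$. Also,

$$\liminf_m\int\sum_a\sqrt{u_{m,a}v_{m,a}}\ \ge\ \lim_m\int\sum_a\sqrt{w_a}\,u_{m,a}=\int\sum_a\sqrt{u_a^*v_a},$$

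which is the assertion about $d$.

Such controls $v$ are $L^1$-dense in $\mathcal V$: truncate $v_a/u_a^*$ where $u_a^*>0$, truncate $v_a$ elsewhere, and normalize. Both $J$ and $d$ are $L^1$-continuous, so a diagonal argument gives the general case. □

*Proof of Proposition 2.1.* The costs $J(u_m)$ are nonincreasing and lie in $[-B,B]$. Hence $\epsilon_m>0$ and $\sum_m\epsilon_m\le2B+\pi^2/6\le4B$.

Let $r_m$ be the least integer power of 2 with $r_m^4\ge\epsilon_m$. Then $r_m^4\le16\epsilon_m$ and $r_m\ge m^{-1/2}$. Step 2 therefore uses every power of 2 in $[r_m,1/2]$. At each such radius $r$, every candidate costs at least

$$J(\tilde u_{m+1})\ge J(u_{m+1})\ge J(u_m)-r^4,$$

so $u_m$ is $r$-stable.

(a) We have $\Gamma(u_m)\le3Br_m^2$. This follows from (10) at the probe 0 if $r_m\le1/2$, and from $\Gamma\le2B$ otherwise. Since $g(u_m)\le1/m\le\sqrt{\epsilon_m}$, (7) gives the bound on $\Theta$.

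Next, $F'(0)\xi=2\sum_iy_i\xi_i(H_i-H(u))$ and $-\Gamma(u)\le H_i-H(u)\le g(u)$. Hence $\|F'(0)\|\to0$ along $\{u_m\}$. For large $m$, stability against the candidates $u_m[\pm r_m\eta]$ gives $\kappa\le2r_m^2+\omega(r_m)\to0$. Also $\Gamma(u[\zeta])\le\Gamma(u)+B|\zeta|$. Lemma A.1 now yields

$$J(v)\ge J(u_m)-o(1)-2d^2\omega(2d)-3Bd^3\qquad\text{for }d=d(u_m,v)\le\tfrac12,$$

where $o(1)$ tends to zero with $m\to\infty$, uniformly in $v$. Along a subsequence converging to $u^*$ we have $J(u_m)\to J(u^*)$, and Lemma A.6 gives the claim.

(b) Lemma A.5 with $r_0=r_m$ gives (13), with $c=16c_1$. Along a subsequence converging to $u^*$, apply (13) to the controls $v_m$ of Lemma A.6. Letting $m\to\infty$ gives (2).

(c) The first assertion follows from $\sum_m\epsilon_m\le4B$. An iteration adds at most two arcs. Step 2 of iteration $m$ uses at most $\log_2(2m)$ radii, with at most $1+2\rho(N_1+2m)$ probes for each radius and four candidates for each probe.

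Consider a step of the procedure for Step 1, and write $g=g(u)>1/m$. By (9), its test is passed whenever $s\le g/(4B)$. Thus the step either removes arc $i$ or lowers the cost by at least $g^2/(16B)$. In the first $M$ iterations there are at most $N_1+2M$ steps of the first kind and $32B^2M^2$ of the second. Finally, $g\le2B(1-\ell_i)$, so the initial value of $s$ is at most $2Bm$, and each step needs $O(\log(2Bm))$ halvings. Adding these counts proves (c). □
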